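# SHARP ONSET AND RESOLUTION SCALES IN ONE-STEP FEATURE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The first gradient step of a network responds to the labels, to the sampled batch, and to the network's own random output. We determine how these effects combine in two-layer networks with anisotropic inputs. Recent work on Gaussian inputs with finitely many spikes found an onset learning rate $\sqrt k/A$ and a sufficient batch scale $H/A^2$, provided the initial output has negligible effect. For smooth activations and **every** Gaussian covariance, we prove that the onset is $\sqrt k/D$, where $D$ combines the label signal with an explicit self-prediction scale. A batch much larger than $H/D^2$ is **necessary and sufficient** to resolve the projected population step. When width and effective dimension diverge, we obtain the joint limit law of the neuron updates at every batch size, including for ReLU networks. Finally, we address the open question of non-Gaussian designs. For linear images of independent coordinates, the law persists under one spike of sublinear size, but it can fail polynomially under two.

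## 1 INTRODUCTION

A network at initialization already makes predictions, and its first gradient responds to them as well as to the labels. Anisotropic inputs can amplify this self-prediction more than they amplify the task. The learning rate needed to move the features, and the batch needed to estimate that movement, then depend on both.

Our starting point is Anonymous (2027). For a task direction $\xi$ and an input covariance $\Sigma$, that paper introduces

$$A=\frac{\xi^\top\Sigma^2\xi}{\xi^\top\Sigma\xi},\qquad H=\frac{\xi^\top\Sigma^3\xi}{\xi^\top\Sigma\xi},\qquad C=\frac{\xi^\top\Sigma^4\xi}{\xi^\top\Sigma\xi},\qquad s=\operatorname{tr}\Sigma,\qquad d_{\rm eff}=\frac{s^2}{\operatorname{tr}\Sigma^2}.$$

Its Theorems 3.2 and 4.1 give the onset $\sqrt k/A$ and the sufficient batch scale $H/A^2$. They assume Gaussian inputs with fixed-rank spikes, width $k$ proportional to the dimension $n$, a nonzero first Hermite coefficient $m_*$ of the teacher, and

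$$\log k\cdot\max\Big\{\frac1{d_{\rm eff}},\ \frac{\|\Sigma\|_{\rm op}}s,\ \frac As,\ \frac C{sA^2}\Big\}\to0. \tag{1}$$

Its Theorem 4.2 gives the limit law of two overlap statistics at batch size $m\asymp H/A^2$. This law further needs $1\ll m\ll\min(k,d_{\rm eff})$ and a centered, bounded $C^3$ activation whose centered derivative has Hermite rank two.

We show that the general scales are

$$D^2=m_*^2A^2+\frac Cs,\qquad \eta_{\rm onset}\asymp\frac{\sqrt k}D,\qquad m_{\rm res}\asymp\frac H{D^2}. \tag{2}$$

The difference can be large. For a spike of size $n^{0.9}$ whose alignment with the task is $n^{-0.9}$, the ratio $H/A^2$ has order $n^{0.9}$, whereas the true resolution scale is $n^{0.1}$.

Our contributions are:

**Onset for every covariance.** Theorem 3.1 gives two-sided bounds with constants independent of $n$, $\Sigma$ and $\xi$. It uses no part of (1), no teacher smoothness, and no condition on $m_*$.

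**A necessary and sufficient batch scale.** Theorem 4.1 proves, in the same generality, that the projected population step is resolved exactly when $mD^2/H\to\infty$.

**A limit law at every batch size.** Theorem 4.2 describes the whole empirical distribution of the projected neuron updates as $k,d_{\rm eff}\to\infty$, with no relation among $k$, $m$ and $n$. It contains the earlier critical law. It also gives a non-Gaussian law for ReLU and a Cauchy law for a randomly oriented large spike.

**Non-Gaussian designs.** Theorem 5.1 extends the law beyond Gaussian inputs under a condition that is automatic for one sublinear spike. Proposition 5.2 gives a two-spike counterexample when the condition fails.

### 1.1 Related work

**One-step feature learning.** Ba et al. (2022), Damian et al. (2022) and Dandi et al. (2024) study a large first step on isotropic inputs. The last two remove self-prediction by a symmetric initialization. We keep the model, observables and exact decomposition of Anonymous (2027). That paper already bounds the self-prediction energy by $C/s$, and restricts attention to the region where it is negligible. We supply the matching lower bound and the limit law.

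**Structured inputs.** Ba et al. (2023) and Mousavi-Hosseini et al. (2023) show how an aligned spike helps single-index learning. For anisotropic Gaussian inputs in the proportional regime, Sonthalia et al. (2025) approximate the gradient by a low-rank matrix, and Young et al. (2026) expand the updated features. Those approximations are in operator norm. Our object is the distribution of one projection, which can be much smaller than that norm. Non-Gaussian product inputs are studied for single-neuron SGD in arXiv:2612.11027.

**Probabilistic tools.** We use the Gaussian limit of wide networks (Neal, 1996), the two-copy argument for random projections (Diaconis & Freedman, 1984), and the link between exchangeable arrays and random measures (Aldous, 1985). Our non-Gaussian kernel bound adapts Lemma I.2 of Anonymous (2027).

## 2 PROBLEM SETUP AND TARGET-WEIGHTED GEOMETRY

All objects except the activation may depend on $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $G$ for a standard normal variable. With $\mathrm{He}_j$ the probabilists' Hermite polynomials, put

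$$\phi_j(t)=\mathbb E[\phi(tG)\mathrm{He}_j(G)],\qquad \phi_j=\phi_j(1).$$

### 2.1 Data and teacher

The input $x\in\mathbb R^n$ is centered with covariance $\Sigma\succ0$. The label satisfies $\mathbb E|y|^{2+\epsilon}\le M$ for fixed $\epsilon\in(0,1]$ and $M$. For a unit vector $\xi$, let

$$S=\frac{\xi^\top x}{\sqrt{\xi^\top\Sigma\xi}},\qquad m_*=\mathbb E[yS].$$

Until Section 5 we assume the following.

**Gaussian design (G).** The input is Gaussian, and $\mathbb E[y\mid x]=\psi(S)$ for some measurable $\psi$.

Under G, the vector $v=\Sigma\xi/\sqrt{\xi^\top\Sigma\xi}$ satisfies $\mathbb E[yx]=m_*v$. In terms of $v$,

$$V=v^\top x,\qquad A=|v|^2,\qquad H=v^\top\Sigma v,\qquad C=|\Sigma v|^2,\qquad J=\mathbb E[yVx]. \tag{3}$$

### 2.2 Network and one-step update

The initialization $\mathcal I$ consists of independent $f_i\sim\mathcal N(0,I_n/s)$ and $a_i\sim\mathcal N(0,1)$, for $i\le k$. The network is

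$$g(x)=k^{-1/2}\sum_i a_i\sigma(U_i),\qquad U_i=f_i^\top x.$$

The rows $f_i$ take one gradient step of size $\eta$ on $\frac12(y-g(x))^2$. The gradient is averaged over the population, or over $m$ iid samples independent of $\mathcal I$.

Throughout, $\sigma$ is locally absolutely continuous, $\sigma'$ has polynomial growth, and $\sigma_1=\mathbb E\sigma'(G)\ne0$. This allows ReLU. Note that $\sigma_2=\mathbb E[G\sigma'(G)]$, and put

$$\kappa=\operatorname{Var}\sigma(G)\ge\sigma_1^2,\qquad \kappa'=\operatorname{Var}\sigma'(G),\qquad b(t)=\mathbb E\sigma'(tG).$$

The results for arbitrary covariance also use the population class of Anonymous (2027).

**Smooth activation (P).** $\sigma\in C^2$, and $\sigma''$ has polynomial growth.

The constants $c_0,c_1,\dots$, and those in $\lesssim$, depend only on $\sigma$, the assumed moment bounds, and any displayed moment order. The step constant $c>0$ is fixed.

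### 2.3 Representation observables

With $q_i=f_i^\top v$, the overlap energy and the coherent alignment are

$$Q_2=\frac1k\sum_iq_i^2,\qquad Q_a=\frac1k\sum_ia_iq_i.$$

Their changes under the step are $\Delta Q_2$ and $\Delta Q_a$. For $w\in\mathbb R^k$, let $\|w\|_a^2=k^{-1}\sum_ia_i^2w_i^2$.

## 3 POPULATION FEATURE-LEARNING ONSET

### 3.1 Exact projected update

Define

$$L_i=\mathbb E[y\sigma'(U_i)V\mid\mathcal I],\qquad K_{ij}=\mathbb E[\sigma(U_j)\sigma'(U_i)V\mid\mathcal I].$$

The population step adds $\eta a_i\mu_i/\sqrt k$ to $q_i$, where

$$\mu_i=\mathbb E[(y-g(x))\sigma'(U_i)V\mid\mathcal I]=L_i-\frac1{\sqrt k}\sum_ja_jK_{ij}. \tag{4}$$

Therefore

$$\Delta Q_a^{\rm pop}=\frac{\eta}{k^{3/2}}\sum_ia_i^2\mu_i,\qquad \Delta Q_2^{\rm pop}=\frac{\eta^2}k\|\mu\|_a^2+\frac{2\eta}{k^{3/2}}\sum_iq_ia_i\mu_i. \tag{5}$$

The empirical step obeys (5) with $\hat\mu_i$, the batch average of the integrand in (4), in place of $\mu_i$.

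### 3.2 Onset for arbitrary covariance

**Theorem 3.1 (Covariance-uniform onset).** *Assume G and P.*

*(a) For all $n,\Sigma,\xi$, all $k\ge2$ and all $R\ge1$,*

$$\mathbb P\big(D^2/R\le\|\mu\|_a^2\le RD^2\big)\ge1-c_0\big(R^{-1/4}+k^{-1}\big),$$

$$\Big\|\Delta Q_2^{\rm pop}-\frac{\eta^2}k\|\mu\|_a^2\Big\|_2\le c_0\frac{\eta D}k.$$

*Hence, as $k\to\infty$, the increment $\Delta Q_2^{\rm pop}$ has order one in probability exactly when $\eta\asymp\sqrt k/D$.*

*(b) Suppose $k\to\infty$ and $C/(sA^2)\to0$. Put $\tau^2=f_1^\top\Sigma f_1$. At $\eta=c\sqrt k/A$,*

$$\Delta Q_a^{\rm pop}=cm_*\mathbb E[b(\tau)]+o_p(1),\qquad \Delta Q_2^{\rm pop}=c^2m_*^2\mathbb E[b(\tau)^2]+o_p(1).$$

If $d_{\rm eff}\to\infty$, then $\tau\to_p1$, and (b) gives the earlier constant $c^2m_*^2\sigma_1^2$. If $m_*=0$, then (a) gives the onset $\sqrt{ks/C}$, whatever the teacher's information exponent. Self-prediction alone produces movement of that size. The proof is in Appendix B.

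### 3.3 The full rank-one plane

**Corollary 3.2 (Alignment–anisotropy map).** *Fix $m_*\ne0$ and $\beta,\delta\ge0$. Let $\Sigma=I+\theta\gamma\gamma^\top$ with $|\gamma|=1$, $\theta\asymp n^\beta$ and $|\gamma^\top\xi|\asymp n^{-\delta}$. Put $\bar\beta=\max(1,\beta)$. In the wedge $\bar\beta/2<\delta<2\beta-\bar\beta/2$,*

$$D\asymp n^{2\beta-\delta-\bar\beta/2}\gg A,\qquad H/D^2\asymp n^{\bar\beta-\beta+(2\delta-3\beta)_+}.$$

*Everywhere else, $D\asymp A$.*

Condition (1) excludes the closed wedge and all $\beta\ge1$. Theorem 3.1 covers both regions.

## 4 FINITE-SAMPLE FEATURE GRADIENTS

### 4.1 Necessary and sufficient resolution

**Theorem 4.1 (Sharp resolution scale).** *Assume G and P. For all $n,\Sigma,\xi$, all $k\ge2$ and all $m\ge1$,*

$$\mathbb E\|\hat\mu-\mu\|_a^2\le c_0\frac Hm,\qquad \mathbb P\Big(\|\hat\mu-\mu\|_a^2\ge\frac H{c_0m}\Big)\ge\frac1{c_0}.$$

*Along any sequence with $k\to\infty$,*

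$$\|\hat\mu-\mu\|_a=o_p(\|\mu\|_a)\quad\Longleftrightarrow\quad mD^2/H\to\infty.$$

Since $H^2\le AC$, we have $H/D^2\le\sqrt{s/A}/(2|m_*|)$. For fixed $m_*\neq0$ and one spike of size $O(n)$, a batch $m\gg\sqrt n$ therefore suffices at every alignment.

### 4.2 The joint law of the neuron updates

Write $X_n\simeq X_n'$ if both sequences are tight and $\mathbb Eh(X_n)-\mathbb Eh(X_n')\to0$ for every bounded continuous $h$.

Let $Z_0,Z_1,Z_2,a,G_1,G_2,\dots,N_1,N_2,\dots$ be independent standard normals, independent of the batch. Define

$$\nu(z)=\kappa+\mathbb E[(y-\sigma_0z)^2V^2]/H,\qquad \nu=\nu(Z_0).$$

Cauchy–Schwarz gives $\nu\ge\kappa+m_*^2A^2/H$. The limiting population update and sampling error of one neuron are

$$\mu^\circ=\sigma_1m_*A+\sigma_1^2\sqrt{C/s}\,Z_1+\sigma_2\frac{|J-\sigma_0Z_0\Sigma v|}{\sqrt s}\,G_1,$$

$$e^\circ=\sigma_1\sqrt{\nu-m_*^2A^2/H}\,Z_2+\sqrt{\kappa'\nu}\,G_2.$$

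All neurons share the three $Z$ variables. They represent the intercept of the initial network ($Z_0$), its linear part ($Z_1$), and the common sampling error ($Z_2$).

**Theorem 4.2 (Row law at every batch size).** *Assume G, $k\to\infty$ and $d_{\rm eff}\to\infty$. Condition P is not needed. Let $\varphi$ be continuous and vector-valued, with $|\varphi(a,w)|=O\big((1+a^2)(1+|w|^2)\big)$, where $w$ collects the arguments after the first.*

*(a) If $m\to\infty$ at any rate, then*

$$\frac1k\sum_i\varphi\Big(a_i,\frac{\mu_i}D,\frac{\hat\mu_i-\mu_i}{\sqrt{H/m}}\Big)\simeq\mathbb E\Big[\varphi\Big(a,\frac{\mu^\circ}D,e^\circ\Big)\Bigm|Z_0,Z_1,Z_2\Big].$$

*(b) If $m$ is fixed, put $W_\ell=(y_\ell-\sigma_0Z_0-\sqrt\kappa N_\ell)\,v^\top x_\ell/\sqrt H$. Then*

$$\frac1k\sum_i\varphi\Big(a_i,\frac{\hat\mu_i}{\sqrt H}\Big)\simeq\mathbb E\Big[\varphi\Big(a,\frac1m\sum_{\ell\le m}W_\ell\sigma'(G_\ell)\Big)\Bigm|W_1,\dots,W_m\Big].$$

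**Corollary 4.3 (Overlap laws and thresholds).** *Keep the hypotheses of Theorem 4.2.*

*(a) Let $T^2=D^2+H/m$ and $\eta=c\sqrt k/T$. Then*

$$(\Delta Q_a^{\rm emp},\Delta Q_2^{\rm emp})\simeq\big(cX/T,\ c^2(X^2+Y)/T^2\big),$$

*where, for $m\to\infty$,*

$$X=\sigma_1\Big(m_*A+\sigma_1\sqrt{\frac Cs}\,Z_1+\sqrt{\frac{\nu H-m_*^2A^2}m}\,Z_2\Big),$$

$$Y=\sigma_2^2\frac{|J-\sigma_0Z_0\Sigma v|^2}s+\frac{\kappa'\nu H}m.$$

*Setting $1/m=0$ gives the population law. For fixed $m$, take instead $X=\sigma_1\sqrt H\sum_\ell W_\ell/m$ and $Y=\kappa'H\sum_\ell W_\ell^2/m^2$.*

*(b) At $\eta=c\sqrt k/D$, the increment $\Delta Q_2^{\rm pop}$ has order one in probability. Moreover, $\Delta Q_2^{\rm emp}/\Delta Q_2^{\rm pop}\to_p1$ if and only if $mD^2/H\to\infty$.*

*(c) Suppose $m_*\ne0$. Then $\Delta Q_a^{\rm emp}$ has the sign of $\sigma_1m_*$ with probability tending to one if and only if $m_*^2A^2\gg C/s+H/m$.*

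Appendices C and D contain the proofs. Parts (b) and (c) have different thresholds. In the wedge of Corollary 3.2 with $\beta<1$, a large batch reproduces the population step, but no batch makes its sign reliable.

### 4.3 Consequences

**The earlier critical law.** Suppose $y=\sigma^*(S)$ for a fixed $\sigma^*$, and that $A^2/H\to0$, $C/(sA^2)\to0$ and $H/(mA^2)\to\chi\in(0,\infty)$. The correlation between $S$ and $V$ then vanishes. At $\eta=c\sqrt k/A$,

$$\Delta Q_a^{\rm emp}\Rightarrow c\sigma_1\big(m_*+\sqrt{\nu\chi}\,Z_2\big),\qquad \nu=\kappa+\mathbb E_y(y-\sigma_0Z_0)^2,$$

and $Y/A^2\to\kappa'\nu\chi$. For $\sigma_0=0$, this is the law in Theorem 4.2 of Anonymous (2027), now without $m\ll k$, $m\ll d_{\rm eff}$ or the Hermite-rank condition.

**ReLU.** Here $\sigma_0=(2\pi)^{-1/2}$, so $\nu$ is random. The critical alignment is a nondegenerate scale mixture of Gaussians, and hence is not Gaussian.

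**A randomly oriented spike.** Fix $m_*\neq0$, let $\gamma$ be uniform on the sphere, and let $\sqrt n\ll\theta\ll n$. This case lies outside (1). At $\eta=c\sqrt k/A$, Appendix F shows that

$$\Delta Q_a^{\rm pop}\Rightarrow c\sigma_1(m_*+\sigma_1\mathcal C),\qquad \mathcal C\ \text{standard Cauchy}. \tag{6}$$

If teacher and network share an activation, even the population step has the wrong sign with limiting probability $1/4$.

**The condition $d_{\rm eff}\to\infty$ cannot be dropped.** Take $\sigma=\tanh$, $\theta=n$, $\gamma\perp\xi$ and fixed $m_*\ne0$. Then $\tau^2\Rightarrow(1+G^2)/2$, and $b$ is strictly decreasing. By Theorem 3.1(b), $\Delta Q_2^{\rm pop}-(\Delta Q_a^{\rm pop})^2$ has a positive limit. The formula of Corollary 4.3 would give zero.

## 5 NON-GAUSSIAN DESIGNS

Anonymous (2027, Section 2.1) leaves open whether the two scales survive without Gaussianity. We replace G by the following assumption, which imposes no single-index structure on the labels.

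**General design (N).** The coefficient $|m_*|$ is bounded below. The direction is $v=\mathbb E[yx]/m_*$, and (2)–(3) define the other quantities. For an independent copy $x'$ and every $p<\infty$,

$$\|V\|_p\lesssim\sqrt H,\qquad \big\||x|^2/s-1\big\|_p+\big\|x^\top x'/s\big\|_p\lesssim d_{\rm eff}^{-1/2}. \tag{7}$$

This $v$ agrees with the previous one under G.

The bounds (7) hold whenever $x=\Sigma^{1/2}z$ and $z$ has independent standardized coordinates with uniformly bounded moments of each order. Indeed, Whittle (1960) gives $\|u^\top z\|_p\lesssim|u|$ and $\|z^\top Qz-\operatorname{tr}Q\|_p\lesssim\|Q\|_F$, which we apply to $z$ and to $(z,z')$. In particular, (7) holds under G.

**Theorem 5.1 (Universality).** *Assume N, $k\to\infty$, $d_{\rm eff}\to\infty$, and*

$$H/d_{\rm eff}=o(D^2),\qquad \sigma_2^2|J|^2/s=O(D^2). \tag{8}$$

*Then the conclusions of Theorem 4.2 and Corollary 4.3 hold. If $\Sigma=I+\theta\gamma\gamma^\top$ with $|\gamma|=1$ and $0\le\theta=o(n)$, then (8) and $d_{\rm eff}\to\infty$ hold automatically.*

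The second condition in (8) is empty for odd activations. The first cannot be relaxed by any power of $n$, even when (1) holds.

**Proposition 5.2 (Failure with two spikes).** *Fix $0<\iota<1/5$, and take $k=n$, $\sigma=\tanh$ and $y=S$. There are two-spike covariances and task directions for which $x=\Sigma^{1/2}z$, with $z$ uniform on $\{\pm1\}^n$, satisfies N and (1), and*

$$A\asymp D\asymp1,\qquad H/d_{\rm eff}\asymp n^{2\iota}.$$

*At $\eta=c\sqrt k/A$, the increment $\Delta Q_2^{\rm pop}$ has order $n^{2\iota}$ in probability.*

Gaussian inputs with the same $\Sigma$, $\xi$ and $v$ give the finite limit $c^2\sigma_1^2$. Appendix E proves both results of this section.

## 6 DISCUSSION AND LIMITATIONS

The necessity statements concern this gradient step. They are not lower bounds for all estimators. As in the earlier work, the observables describe the representation after one update, and we draw no conclusion about test risk or later steps.

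We require $\sigma_1\ne0$ throughout. At bounded effective dimension, we determine both scales for smooth activations and Gaussian inputs, but not the general limit law. The limit theorems carry no convergence rate.

## 7 CONCLUSION

Three magnitudes govern the projected first step: the label signal $|m_*|A$, self-prediction $\sqrt{C/s}$, and sampling error $\sqrt{H/m}$. The first two set the population onset. The batch resolves that step when the third is small against their sum, and the alignment has a reliable sign when the first dominates both others. For non-Gaussian inputs, a further term of size $\sqrt{H/d_{\rm eff}}$ can appear, and two spikes suffice to make it dominant.

## A IDENTITIES AND MOMENT BOUNDS

Put

$$t=\frac{|x|}{\sqrt s},\qquad \tilde V=\frac V{\sqrt H},\qquad r_i=f_i^\top\Sigma v,\qquad \tau_i^2=f_i^\top\Sigma f_i.$$

Then $q_i\sim\mathcal N(0,A/s)$ and $r_i\sim\mathcal N(0,C/s)$. All moments of $t$ and $\tau_i$ are uniformly bounded, because $d_{\rm eff}\ge1$. The symbol $\Pi$ denotes a polynomial bound with uniformly bounded degree and coefficients.

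**Geometry.** Cauchy–Schwarz, $\mathbb E[yV]=m_*A$ and $\|yV\|_2\lesssim\sqrt H$ give, under G or N,

$$H^2\le AC,\qquad C+|J|^2\lesssim\|\Sigma\|_{\rm op}H,\qquad D^2\lesssim H,\qquad \frac As\lesssim\frac{\|\Sigma\|_{\rm op}}s\le d_{\rm eff}^{-1/2}. \tag{9}$$

Under N, the bound on $A$ uses $|\mathbb E[yx]|^2\le\|\Sigma\|_{\rm op}\mathbb Ey^2$.

Under G, the vector $u=\Sigma^{-1/2}v$ has unit norm, with $A=u^\top\Sigma u$ and $C=u^\top\Sigma^3u$. Jensen's inequality and the independence of $S$ and $x-Sv$ give

$$A^3\le C,\qquad J=\psi_0\Sigma v+\psi_2Av,\qquad |J|^2\lesssim C. \tag{10}$$

In particular, $\|Aq_i\|_p+\|r_i\|_p\lesssim\sqrt{C/s}$. Given $f_i$, the pairs $(S,V)$, $(S,U_i)$ and $(V,U_i)$ have covariances $A$, $q_i$ and $r_i$.

**Output coefficients.** For any arrays $L,K$ independent of $(a_j)$, Gaussian moments give

$$\mathbb E_a\Big[a_i^2\Big(L_i-\frac1{\sqrt k}\sum_ja_jK_{ij}\Big)^2\Big]=L_i^2+\frac1k\sum_jK_{ij}^2+\frac2kK_{ii}^2. \tag{11}$$

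Without the factor $a_i^2$, the last term is absent.

Carbery & Wright (2001, Theorem 8) show that a nonzero polynomial $P$ of degree at most four in a Gaussian vector satisfies $\mathbb P(|P|\le h\,\mathbb E|P|)\lesssim h^{1/4}$, with an absolute constant. Apply this to $\|\mu\|_a^2$ given the rows. By (11),

$$\mathbb P(\|\mu\|_a^2<h\Lambda)\lesssim h^{1/4},\qquad \Lambda:=\frac1k\sum_iL_i^2+\frac1{k^2}\sum_{i\ne j}K_{ij}^2. \tag{12}$$

**Sampling error.** Let

$$\zeta_i=(y-g(x))\sigma'(U_i)\tilde V,\qquad e_i=\sqrt{m/H}\,(\hat\mu_i-\mu_i),\qquad p_*=2+\epsilon/2.$$

Given the rows and $x$, the output $g(x)$ is Gaussian with variance $k^{-1}\sum_j\sigma(U_j)^2$. Its unconditional moments are therefore uniformly bounded. Given $\mathcal I$, the variable $e_i$ is $m^{-1/2}$ times a sum of $m$ centered iid copies of $\zeta_i$. The Marcinkiewicz–Zygmund and Hölder inequalities yield

$$\|(1+|a_1|)e_1\|_{p_*}\lesssim\|(1+|a_1|)\zeta_1\|_{p_*}\lesssim1. \tag{13}$$

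This holds under G or N, without P.

**Lemma A.1 (Uniform nondegeneracy).** *Under G, let $N$ be any standard normal variable, possibly dependent on $x$. Then $\mathbb E[b(t)^2]$, $\mathbb E[b(t)^2N^2]$ and $\mathbb E[t^2b(t)^4N^2]$ are all at least some $c_1>0$ that depends only on $\sigma$.*

*Proof.* Choose $h\in(0,1/2]$ so that $|b(t)|\ge|\sigma_1|/2$ on $E=\{|t^2-1|\le h\}$. Write $t^2=\sum_jw_jz_j^2$, with iid standard normal $z_j$, weights $w_j\ge0$, and $\sum_jw_j=1$.

At most $16/h^2$ weights exceed $h^2/16$. With probability bounded below in terms of $h$, all the corresponding coordinates satisfy $|z_j^2-1|\le h/2$. The sum of $w_j(z_j^2-1)$ over the other coordinates is independent of these and has variance at most $h^2/8$. It therefore lies in $[-h/2,h/2]$ with probability at least $1/2$.

Thus $\mathbb P(E)\ge p_0(h)>0$. Since $\mathbb P(|N|\le p_0/2)\le p_0/2$, we also have $\mathbb E[N^2\mathbf 1_E]\ge p_0^3/8$. Restricting the three expectations to $E$ proves the lemma. ∎

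## B PROOFS OF THE COVARIANCE-UNIFORM THEOREMS

### B.1 Proof of Theorem 3.1

**Upper bounds.** The pair $(V-AS,\,U_i-q_iS)$ is independent of $S$. Gaussian integration by parts, conditionally on $S$, gives

$$L_i=A\,\mathbb E_x[\psi(S)S\sigma'(U_i)]+(r_i-Aq_i)\,\mathbb E_x[\psi(S)\sigma''(U_i)].$$

In the first expectation, replace $U_i$ by $U_i+q_i(\tilde S-S)$, where $\tilde S$ is an independent standard normal. The new variable is $\mathcal N(0,\tau_i^2)$ and independent of $S$. By P and the mean value theorem, the replacement changes the expectation by at most $|q_i|\Pi(\tau_i)$. Hence

$$\|L_i-m_*Ab(\tau_i)\|_p\lesssim\sqrt{C/s}. \tag{14}$$

Integration by parts also gives

$$K_{ij}=r_j\mathbb E_x[\sigma'(U_j)\sigma'(U_i)]+r_i\mathbb E_x[\sigma(U_j)\sigma''(U_i)].$$

So, for all $i,j$,

$$\|K_{ij}\|_p\lesssim\sqrt{C/s}. \tag{15}$$

By (11), $\mathbb E\|\mu\|_a^2\lesssim D^2$. Markov's inequality gives the upper tail in (a).

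**Lower bound on self-prediction.** For fixed $x$,

$$\mathbb E_{f_1}\sigma'(U_1)=b(t),\qquad \mathbb E_{f_2}[\sigma(U_2)\sqrt s f_2]=b(t)x/\sqrt s.$$

The coordinates of $\sqrt sf_2$ are orthonormal in $L^2$. Bessel's inequality therefore gives

$$\|K_{12}\|_2^2\ge\big|\mathbb E[K_{12}\sqrt sf_2]\big|^2=\frac1s\big|\mathbb E[b(t)^2xx^\top]v\big|^2.$$

Work in an eigenbasis of $\Sigma$, where $x_j=\sqrt{\lambda_j}z_j$. By sign symmetry, $\mathbb E[b(t)^2xx^\top]$ is diagonal. Its entries are $\lambda_j\mathbb E[b(t)^2z_j^2]\ge c_1\lambda_j$, by Lemma A.1. Thus

$$\|K_{12}\|_2^2\ge c_1^2C/s. \tag{16}$$

**Lower tail.** The variables $\tau_1$ and $t$ have the same law. Lemma A.1 and (14) give $|m_*|A\lesssim\|L_1\|_2+\sqrt{C/s}$. Together with (16), this shows that $\mathbb E\Lambda\gtrsim D^2$.

Terms of $\Lambda$ with disjoint row indices are independent. Thus (14)–(15), with $p=4$, give $\operatorname{Var}\Lambda\lesssim D^4/k$. By Chebyshev's inequality, $\Lambda\ge\mathbb E\Lambda/2$ outside an event of probability $O(1/k)$. Now (12), with $h\asymp1/R$, proves the lower tail.

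**Cross term.** Expand

$$\sum_iq_ia_i\mu_i=\sum_ia_iq_iL_i-\frac1{\sqrt k}\sum_ia_i^2q_iK_{ii}-\frac1{\sqrt k}\sum_{i<j}a_ia_j(q_iK_{ij}+q_jK_{ji}).$$

We have $\|q_i\|_4\lesssim1$. The first and third sums have orthogonal terms, and the triangle inequality handles the second. Each of the three contributions has $L^2$ norm $\lesssim\sqrt kD$. Substitution in (5) completes (a).

**Part (b).** By (11), (14) and (15),

$$\mathbb E\big[a_1^2(\mu_1-m_*Ab(\tau_1))^2\big]\lesssim C/s=o(A^2).$$

The cross term vanishes by (a). Apply Chebyshev's inequality to the averages of the iid variables $a_i^2b(\tau_i)$ and $a_i^2b(\tau_i)^2$, and use (5). ∎

### B.2 Proof of Theorem 4.1

The upper bound follows from (13). For the lower bound, let $\omega=a_1\zeta_1$ and $\bar\omega=\mathbb E[\omega\mid\mathcal I]$, so that $\mathbb E\|e\|_a^2=\|\omega-\bar\omega\|_2^2$.

Keeping only the variance due to $a_2,\dots,a_k$ gives

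$$\|\omega\|_2^2\ge\frac{k-1}k\,\mathbb E[\sigma(U_2)^2\sigma'(U_1)^2\tilde V^2]\ge\frac12\mathbb E[t^2b(t)^4\tilde V^2]\ge\frac{c_1}2.$$

The middle step conditions on $x$ and uses Cauchy–Schwarz with $\mathbb E[G\sigma(tG)]=tb(t)$.

We next show that centering cannot remove this second moment. For $h\in(0,1]$, the event $E=\{|\tilde V|\le h\}$ is independent of $\mathcal I$ and has probability at least $h/3$. Also $\|\omega\mathbf 1_E\|_2\le c_2h$, because $\omega$ contains the factor $\tilde V$. Therefore

$$\sqrt{h/3}\,\|\bar\omega\|_2\le\|\bar\omega\mathbf 1_E\|_2\le\|\omega-\bar\omega\|_2+c_2h,$$

and hence

$$\|\omega\|_2\le\big(1+\sqrt{3/h}\big)\|\omega-\bar\omega\|_2+c_2\sqrt{3h}.$$

A small fixed $h$ gives $\mathbb E\|e\|_a^2\gtrsim1$. By (13), $\|e\|_a^2$ is bounded in $L^{p_*/2}$, where $p_*/2>1$. Hölder's inequality then shows that it exceeds half its mean with probability bounded below. This proves the second bound.

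If $mD^2/H\to\infty$, the first bound and Theorem 3.1(a) give resolution. Otherwise $mD^2/H$ is bounded along a subsequence. Choose $R$ so large that $\mathbb P(\|\mu\|_a^2>RD^2)\le1/(2c_0)$. With probability at least $1/(2c_0)$, the squared relative error is then at least $H/(c_0RmD^2)$, which does not vanish. ∎

## C LINEARIZATION OF THE POPULATION STEP

Define

$$\bar L_i=\sigma_1m_*A+\sigma_2f_i^\top J,\qquad \bar K_{ij}=\sigma_1^2r_j+\sigma_0\sigma_2r_i.$$

Inserting these in (4) produces

$$\bar\mu_i=\sigma_1m_*A+\sigma_1^2\sqrt{C/s}\,\hat Z_1+\sigma_2f_i^\top(J-\sigma_0\hat Z_0\Sigma v),$$

where

$$\hat Z_0=\frac1{\sqrt k}\sum_ja_j,\qquad \hat Z_1=-\frac1{\sqrt k}\sum_j\frac{a_jr_j}{\sqrt{C/s}}.$$

**Proposition C.1.** *Under the hypotheses of Theorem 4.2,*

$$\mathbb E[(1+a_1^2)(\mu_1-\bar\mu_1)^2]=o(D^2). \tag{17}$$

The next lemma replaces integration by parts when $\psi'$ and $\sigma''$ do not exist.

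**Lemma C.2.** *Let $(V,G,G')$ be centered jointly Gaussian, with $G,G'$ standard and of correlation $\varrho\in(-1,1)$. For Gaussian square-integrable functions $\phi,\chi$, put*

$$\mathcal M(\phi,\chi)=\sum_{j\ge0}\phi_{j+1}\chi_j\varrho^j/j!.$$

*Then*

$$\mathbb E[V\phi(G)\chi(G')]=\operatorname{Cov}(V,G)\,\mathcal M(\phi,\chi)+\operatorname{Cov}(V,G')\,\mathcal M(\chi,\phi).$$

*The part of either series with $j\ge l$ has absolute value at most*

$$\sqrt{l+1}\,|\varrho|^l(1-\varrho^2)^{-1/2}\|\phi\|_2\|\chi\|_2.$$

*Proof.* For $i\ge0$,

$$(l+i+1)\varrho^{2i}\le(l+1)(i+1)\varrho^{2i}\le\frac{l+1}{1-\varrho^2}.$$

Cauchy–Schwarz and Parseval now give the tail bound.

For polynomials, the identity follows from integration by parts, the relation $(\phi')_j=\phi_{j+1}$, and Mehler's formula $\mathbb E[\phi(G)\chi(G')]=\sum_j\phi_j\chi_j\varrho^j/j!$.

Both sides are continuous on $L^2\times L^2$. For the right side, use the tail bound with $l=0$. For the left side, use Hölder's inequality and hypercontractivity (Nelson, 1973), in the form

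$$\|\phi(G)\chi(G')\|_{2/(1+|\varrho|)}\le\|\phi\|_2\|\chi\|_2.$$

Density of the polynomials finishes the proof. ∎

**Proof of Proposition C.1.** Write $o_*(1)$ for a variable that tends to zero in $L^p$ for every finite $p$. Let $\varrho$ be the correlation, given the rows, of $U_1$ with either $S$ or $U_2$.

*Inverse moments.* We have $\tau_1^2(1-\varrho^2)=|P\Sigma^{1/2}f_1|^2$, where $P$ projects off $u$ or off $\Sigma^{1/2}f_2$. Given $P$, this is a Gaussian quadratic form $Q=\sum_jw_jz_j^2$ with

$$\sum_jw_j\ge1-\|\Sigma\|_{\rm op}/s,\qquad 0\le w_j\le\|\Sigma\|_{\rm op}/s\to0.$$

Fix $p\geq1$. For large $n$, we have $\sum_jw_j\ge1/2$ and $w_j\le1/(8p)$. Concavity of the logarithm gives

$$\mathbb Ee^{-hQ}=\prod_j(1+2hw_j)^{-1/2}\le\big(1+h/(4p)\big)^{-2p}.$$

Integrating against $h^{p-1}\,dh/\Gamma(p)$ bounds $\mathbb EQ^{-p}$. Thus $\tau_i^{-1}$ and $(1-\varrho^2)^{-1/2}$ are eventually bounded in each $L^p$.

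Moreover,

$$\operatorname{Var}\tau_i^2=2/d_{\rm eff},\qquad \mathbb Eq_1^2=A/s,\qquad \mathbb E(f_1^\top\Sigma f_2)^2=1/d_{\rm eff}.$$

Hence $\tau_i=1+o_*(1)$ and $\varrho=o_*(1)$. If $\phi$ has polynomial growth, then $\phi_j(t)$ is smooth for $t>0$, as one sees by moving $t$ into the Gaussian density. It is also polynomially bounded, so $\phi_j(\tau_i)=\phi_j+o_*(1)$.

*Label term.* Apply Lemma C.2 to $\psi$ and $\sigma'(\tau_1\,\cdot)$, with $\varrho=q_1/\tau_1$. Keep two terms of the first series and one of the second:

$$L_1=m_*A\{\sigma_1+o_*(1)\}+Aq_1\{\psi_2\sigma_2+o_*(1)\}+r_1\{\psi_0\sigma_2+o_*(1)\}.$$

By (10), $\|L_1-\bar L_1\|_2=o(D)$.

*Self term.* Apply the lemma to $\sigma(\tau_2\,\cdot)$ and $\sigma'(\tau_1\,\cdot)$, keeping one term of each series:

$$K_{12}=r_2\{\sigma_1^2+o_*(1)\}+r_1\{\sigma_0\sigma_2+o_*(1)\}.$$

Thus $\|K_{12}-\bar K_{12}\|_2=o(D)$. On the diagonal, regression of $V$ on $U_1$ gives $K_{11}=(r_1/\tau_1)(\sigma\sigma')_1(\tau_1)$. Hence $\|K_{11}-\bar K_{11}\|_2=O(D)$.

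Apply (11) to $L-\bar L$ and $K-\bar K$. The diagonal enters with a factor $1/k$, so (17) follows. ∎

## D PROOF OF THE ROW LAW

This appendix uses only $k,d_{\rm eff}\to\infty$, the bounds (7), (9), (13) and (17), and $\sigma_2^2|J|^2/s=O(D^2)$. It does not otherwise use Gaussianity of $x$. By (9) and (17),

$$\mathbb E[(1+a_1^2)(\mu_1-\sigma_1m_*A)^2]=o(H). \tag{18}$$

### D.1 Three lemmas

**Lemma D.1 (From fixed rows to averages).** *Let $(X_{n,i})_{i\le k}$ be exchangeable random vectors, with $k\to\infty$. Suppose every fixed initial segment converges in law to that of a sequence $(X_i)$ which is iid given $\Theta$. If $\varphi$ is continuous and $|\varphi(X_{n,1})|$ is uniformly integrable, then*

$$k^{-1}\sum_i\varphi(X_{n,i})\Rightarrow\mathbb E[\varphi(X_1)\mid\Theta].$$

*Proof.* For bounded $\varphi$, expand any mixed moment of the average. Repeated indices contribute $O(1/k)$. Distinct indices give, in the limit, the corresponding moment of the conditional expectation. Bounded vectors are determined by their moments. In general, truncate $\varphi$ continuously. Uniform integrability makes the resulting $L^1$ error uniformly small. ∎

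**Lemma D.2 (Finitely many inputs).** *Take a fixed number of deterministic inputs with $x_\ell^\top x_{\ell'}/s\to\mathbf 1_{\ell=\ell'}$, and fix $i_0$. Jointly over $\ell$ and $i\le i_0$, and with all moments,*

$$\big(\hat Z_0,\ g(x_\ell),\ a_i,\ \sigma'(f_i^\top x_\ell)\big)\Rightarrow\big(Z_0,\ \sigma_0Z_0+\sqrt\kappa N_\ell,\ a_i,\ \sigma'(G_{i\ell})\big).$$

*Here $Z_0,N_\ell,a_i,G_{i\ell}$ are independent standard normals.*

*Proof.* The Gaussian vector $(f_i^\top x_\ell)_\ell$ converges to a standard one in total variation, so no continuity of $\sigma'$ is needed.

Deleting the first $i_0$ rows changes $\hat Z_0$ and $g(x_\ell)$ by $O_p(k^{-1/2})$ and makes them independent of those rows. Lyapunov's theorem applies to the remaining iid vectors $a_j\big(1,(\sigma(f_j^\top x_\ell))_\ell\big)$. Their covariance entries converge to $1$, $\sigma_0$ and $\sigma_0^2+\kappa\mathbf 1_{\ell=\ell'}$, as required. All moments are bounded, so they converge too. ∎

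By (7), independent random inputs satisfy the Gram condition in probability. Arguing along subsequences, we may apply the lemma conditionally on such inputs.

**Lemma D.3 (Conditional covariance).** *For fixed $i,j$, put $w_{ij}=\sigma_1^2+\kappa'\mathbf 1_{i=j}$. Then*

$$\operatorname{Cov}(\zeta_i,\zeta_j\mid\mathcal I)=\nu(\hat Z_0)w_{ij}-\sigma_1^2m_*^2A^2/H+o_p(1).$$

*Proof.* Equation (18) handles the product of the means. For the second moment, put $h=\sigma'(U_i)\sigma'(U_j)$ and

$$\Delta_0=h-w_{ij},\qquad \Delta_1=gh-\sigma_0\hat Z_0w_{ij},\qquad \Delta_2=g^2h-(\sigma_0^2\hat Z_0^2+\kappa)w_{ij}.$$

These variables are bounded in every $L^p$, and

$$\mathbb E[\zeta_i\zeta_j\mid\mathcal I]-\nu(\hat Z_0)w_{ij}=\mathbb E\big[\tilde V^2(y^2\Delta_0-2y\Delta_1+\Delta_2)\mid\mathcal I\big].$$

Let $\Delta$ be any of the three, and apply Lemma D.2 to independent inputs $x,x'$. In the limit, $\Delta(x)$ and $\Delta(x')$ are centered and independent given $Z_0$. Hence $\mathbb E_{\mathcal I}[\Delta(x)\Delta(x')]\to0$ in probability, and also in $L^1$ by the moment bounds.

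For any weight satisfying $|\omega(x,y)|\le R$,

$$\mathbb E\big(\mathbb E[\omega\Delta\mid\mathcal I]\big)^2\le R^2\,\mathbb E_{x,x'}\big|\mathbb E_{\mathcal I}[\Delta(x)\Delta(x')]\big|\to0.$$

The weights $\tilde V^2$, $y\tilde V^2$ and $y^2\tilde V^2$ are bounded in $L^{1+\epsilon/4}$. By Hölder's inequality, their parts above level $R$ contribute an $L^1$ error that vanishes as $R\to\infty$, uniformly in $n$. ∎

### D.2 Proof of Theorem 4.2

It suffices to show that every subsequence has a further subsequence on which both sides have the same limit. We may therefore assume that $(y,\tilde V)$ converges in law, and that the following bounded quantities converge:

- the scalars $m_*A/D$, $C/(sD^2)$ and $m_*A/\sqrt H$;
- the coefficients of the quadratics $\nu(z)$ and $\sigma_2^2|J-\sigma_0z\Sigma v|^2/(sD^2)$.

The right sides in the theorem then converge in law, by dominated convergence. Fix $i_0$.

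**Population coordinates.** The summands of $(\hat Z_0,\hat Z_1)$ are iid, with identity covariance and a law that does not depend on $n$. Delete the first $i_0$ of them, at a cost of $o_p(1)$. The remaining pair converges to $(Z_0,Z_1)$ and is independent of $(a_i,f_i)_{i\le i_0}$.

Given this pair, the last terms in $\bar\mu_1,\dots,\bar\mu_{i_0}$ are iid centered Gaussians, with variance $\sigma_2^2|J-\sigma_0\hat Z_0\Sigma v|^2/s$. By (17), $(a_i,\mu_i/D)_{i\le i_0}$ thus has the limit of conditionally independent copies of $(a,\mu^\circ/D)$. This convergence is joint with that of $(\hat Z_0,\hat Z_1)$.

**Sampling coordinates.** Let $m\to\infty$, write $e=(e_i)_{i\le i_0}$, and let $\Omega$ be the covariance matrix in Lemma D.3. For fixed $\vartheta\in\mathbb R^{i_0}$, Lyapunov's bound and (13) give

$$\Big|\mathbb E[\exp(\mathrm i\vartheta^\top e)\mid\mathcal I]-\exp(-\vartheta^\top\Omega\vartheta/2)\Big|=O\Big(m^{-\epsilon/4}\sum_{i\le i_0}\mathbb E[|\zeta_i|^{p_*}\mid\mathcal I]\Big)\to_p0.$$

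By Lemma D.3,

$$\Omega=\sigma_1^2\big(\nu(\hat Z_0)-m_*^2A^2/H\big)\mathbf 1\mathbf 1^\top+\kappa'\nu(\hat Z_0)I+o_p(1).$$

This is the covariance, given $Z_0$, of copies of $e^\circ$ that share $Z_2$. Multiply the conditional characteristic function by any bounded continuous function of the population coordinates, and take expectations. This gives joint convergence of $(a_i,\mu_i/D,e_i)_{i\le i_0}$. The limiting rows are iid given $(Z_0,Z_1,Z_2)$.

**Uniform integrability.** The variable $(1+a_1^2)\bar\mu_1^2/D^2$ is bounded in $L^2$. Together with (13) and (17), this makes $(1+a_1^2)(1+\mu_1^2/D^2+e_1^2)$ uniformly integrable. Lemma D.1 proves (a).

**Fixed batch.** We have

$$\hat\mu_i/\sqrt H=\frac1m\sum_\ell(y_\ell-g(x_\ell))\tilde V_\ell\,\sigma'(f_i^\top x_\ell).$$

Lemma D.2, applied given the batch, yields the joint limit of any fixed set of rows. The limiting rows are iid given $(W_\ell)$. Uniform integrability follows from the bound on $\zeta_1$ in (13). Lemma D.1 proves (b). ∎

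### D.3 Proof of Corollary 4.3

The initial energy satisfies $\mathbb EQ_2=A/s\to0$. By Cauchy–Schwarz, the cross term in (5) is therefore

$$o_p(1)\cdot\eta\|\mu\|_a/\sqrt k, \tag{19}$$

and likewise for $\hat\mu$.

**(a)** Write $\hat\mu_i=D(\mu_i/D)+\sqrt{H/m}\,e_i$. Apply Theorem 4.2(a), taking for $\varphi$ the products of $a^2$ with all monomials of degree at most two in the other arguments. The conditional mean and variance of $\mu^\circ+\sqrt{H/m}\,e^\circ$ are $X$ and $Y$. Equations (5) and (19) give the claim. The population case uses $\mu^\circ$ alone. For fixed $m$, use Theorem 4.2(b) and $T^2\asymp H$.

**(b)** In the population law, every subsequential limit of $X/D$ has the form $\sigma_1(h_1+\sigma_1h_2Z_1)$ with $h_1^2+h_2^2=1$. It has no atom at zero. Hence $\|\mu\|_a/D$ and $\Delta Q_2^{\rm pop}$ have order one in probability. Sufficiency now follows from (13) and (19).

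Conversely, suppose the ratio tends to one. Then $\Delta Q_2^{\rm emp}$ is tight, and (19) implies

$$\|\hat\mu\|_a^2-\|\mu\|_a^2=o_p(D^2). \tag{20}$$

If $mD^2/H\not\to\infty$, take a subsequence on which $H/(mT^2)$ has a positive limit, the parameters of Appendix D.2 converge, and $m$ either diverges or is constant.

If $m$ diverges, consider the limit of $(\|\hat\mu\|_a^2-\|\mu\|_a^2)/T^2$. Given $(Z_0,Z_1)$, it is a quadratic in $Z_2$ with leading coefficient at least $\sigma_1^2\kappa\lim H/(mT^2)>0$. This contradicts (20).

If $m$ is constant, (18) shows that $\|\mu\|_a^2/H$ tends to a constant. The limit of $\|\hat\mu\|_a^2/H$ dominates that of $X^2/H$. The latter is unbounded, because of the Gaussian terms $\sqrt\kappa N_\ell\tilde V_\ell$ and because the limit of $\tilde V$ has variance one. This also contradicts (20).

**(c)** If $m_*^2A^2/T^2\to1$, then $m\to\infty$ by (9), and $X/T-\sigma_1\operatorname{sgn}m_*\to_p0$.

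Otherwise $(C/s+H/m)/T^2$ is bounded below along a subsequence, which we refine as in (b). Condition on $Z_0$, and also on the limiting batch if $m$ is constant. The limit of $X/T$ is then Gaussian, with a variance that is positive with positive probability. Each strict sign therefore has positive limiting probability. ∎

## E PROOFS FOR NON-GAUSSIAN DESIGNS

The rows remain Gaussian when the inputs are not, so we expand in the rows. For $\phi$ of polynomial growth, put

$$\phi^\perp(w)=\phi(w)-\phi_0-\phi_1w,\qquad \Gamma_\phi(x,x')=\mathbb E_f[\phi(f^\top x)\phi(f^\top x')].$$

**Lemma E.1.** *Under (7), $\|\Gamma_\phi\|_p\lesssim1$ and $\|\Gamma_{\phi^\perp}\|_p\lesssim1/d_{\rm eff}$ for every finite $p$, with constants also depending on $\phi$.*

*Proof.* Put $t'=|x'|/\sqrt s$. Both kernels are bounded by $\Pi(t+t')$, which proves the first claim.

On the event that $|t^2-1|$ and $|t'^2-1|$ are at most $1/2$, Mehler's formula gives

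$$\Gamma_{\phi^\perp}=\sum_j\frac{\phi_j^\perp(t)\phi_j^\perp(t')}{j!}\Big(\frac{x^\top x'}{stt'}\Big)^j.$$

The coefficients with $j=0,1$ are smooth and vanish at $t=1$. Parseval bounds the remaining terms. Thus, on this event,

$$|\Gamma_{\phi^\perp}|\lesssim|t^2-1|\,|t'^2-1|+(x^\top x'/s)^2.$$

By (7), the right side has $L^p$ norm $O(1/d_{\rm eff})$. The complementary event has probability $O(d_{\rm eff}^{-l})$ for every $l$, so Cauchy–Schwarz handles its contribution. ∎

### E.1 Proof of Theorem 5.1

**Label term.** Since $\sigma'(w)=\sigma_1+\sigma_2w+(\sigma')^\perp(w)$,

$$L_1-\bar L_1=\mathbb E_{x,y}[yV(\sigma')^\perp(U_1)].$$

Square using an independent data point, and average over $f_1$:

$$\|L_1-\bar L_1\|_2^2=\mathbb E[yVy'V'\,\Gamma_{(\sigma')^\perp}(x,x')]\lesssim H/d_{\rm eff}.$$

**Self term.** Using $\mathbb EV=0$ and $\mathbb E_x[VU_i]=r_i$,

$$K_{12}-\bar K_{12}=\mathbb E_x\Big[V\big\{\sigma_1\sigma_2U_1U_2+\sigma'(U_1)\sigma^\perp(U_2)+(\sigma')^\perp(U_1)(\sigma_0+\sigma_1U_2)\big\}\Big].$$

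A term $\mathbb E_x[V\phi(U_1)\chi(U_2)]$ has second moment $\mathbb E[VV'\Gamma_\phi\Gamma_\chi]$. For each of the three terms, $\|\Gamma_\phi\Gamma_\chi\|_2\lesssim1/d_{\rm eff}$. For the first, the product is a multiple of $(x^\top x'/s)^2$. For the other two, use Lemma E.1. Hence

$$\|K_{12}-\bar K_{12}\|_2^2\lesssim H/d_{\rm eff}.$$

On the diagonal, $K_{11}=(\sigma\sigma')_1r_1+\mathbb E_x[V(\sigma\sigma')^\perp(U_1)]$. Its second moment is $O(C/s+H/d_{\rm eff})$. By (11),

$$\mathbb E[(1+a_1^2)(\mu_1-\bar\mu_1)^2]\lesssim\frac H{d_{\rm eff}}+\frac C{sk}. \tag{21}$$

This bound uses only N. Under (8) it implies (17), and Appendix D applies unchanged.

**One spike.** Put $\lambda=1+\theta$. Then

$$1/d_{\rm eff}\le1/s+\lambda^2/s^2\to0.$$

The definitions of $m_*$ and $v$ give $\xi^\top v=\sqrt{\xi^\top\Sigma\xi}\ge1$, so $A\ge1$. Splitting $v$ along $\gamma$ gives $\lambda H\le\lambda A+C$. Therefore

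$$\lambda H/s\le A+C/s\lesssim D^2.$$

By (9), this proves $|J|^2/s\lesssim D^2$. It also gives $\lambda^2H/s^2=o(D^2)$. Finally,

$$H/s\le\sqrt{AC}/s\le s^{-1/2}A\sqrt{C/s}\lesssim s^{-1/2}D^2.$$

Thus (8) holds. ∎

### E.2 Proof of Proposition 5.2

**Construction.** In the first three coordinates, take the orthonormal vectors

$$\gamma_1=\tfrac13(1,2,2),\qquad \gamma_2=\tfrac13(2,1,-2),\qquad \gamma_3=\tfrac13(2,-2,1).$$

Give $\Sigma$ the eigenvalue $n^{4/5+\iota}$ on $\gamma_1$, the eigenvalue $n^{2/5}$ on $\gamma_2$, and the eigenvalue $1$ elsewhere. Let

$$u=\sqrt{1-n^{-2/5}}\,\gamma_3+n^{-1/5}\gamma_2,\qquad \xi=\Sigma^{-1/2}u/|\Sigma^{-1/2}u|.$$

Then $S=u^\top z$, $m_*=1$, $v=\Sigma^{1/2}u$ and $V=(\Sigma u)^\top z$. Direct computation gives

$$A\to2,\qquad H\sim n^{2/5},\qquad C\sim n^{4/5},\qquad s\sim n,\qquad d_{\rm eff}\sim n^{2/5-2\iota}.$$

So N and (1) hold, along with the stated orders.

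**The extra drift.** Since $|z|^2=n$, the following hold uniformly over $z\in\{\pm1\}^n$:

$$S=\gamma_3^\top z+o(1),\qquad V=n^{1/5}\{\gamma_2^\top z+o(1)\},$$

$$t^2-1=n^{\iota-1/5}\{(\gamma_1^\top z)^2-1+o(1)\}.$$

A Rademacher variable has fourth cumulant $-2$. Hence

$$\mathbb E\big[(\gamma_3^\top z)(\gamma_2^\top z)\{(\gamma_1^\top z)^2-1\}\big]=-2\sum_j\gamma_{3j}\gamma_{2j}\gamma_{1j}^2=\frac8{27}.$$

Taylor expansion gives $b(t)=\sigma_1+\frac12b'(1)(t^2-1)+O((t^2-1)^2)$, where $b'(1)=\mathbb E[G\tanh''(G)]<0$. Consequently

$$\mathbb EL_1=\mathbb E[SVb(t)]=\sigma_1A+\big\{\tfrac4{27}b'(1)+o(1)\big\}n^\iota.$$

**Energy.** The $L_i$ are iid with $|L_i|\le\sqrt H$, so their average is $\mathbb EL_1+O_p(n^{-3/10})$. Thus $\Lambda\ge(k^{-1}\sum_iL_i)^2\gtrsim n^{2\iota}$ with probability tending to one. By (12), $\|\mu\|_a^2/n^{2\iota}$ is bounded away from zero in probability. It is tight by (21), since $\sigma_2=0$. Equations (5) and (19) finish the proof. ∎

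## F RANK-ONE SPIKE–ALIGNMENT REGIMES

Put $\alpha=\gamma^\top\xi$. For $j\ge1$,

$$\xi^\top\Sigma^j\xi=1+\{(1+\theta)^j-1\}\alpha^2. \tag{22}$$

**Proof of Corollary 3.2.** The right side of (22) has order $n^{(j\beta-2\delta)_+}$, and $s\asymp n^{\bar\beta}$. The exponent of $C/A^2$ is therefore as follows.

| Alignment range | Exponent of $C/A^2$ |
|---|---|
| $0\le\delta\le\beta/2$ | $\beta$ |
| $\beta/2\le\delta\le\beta$ | $2\delta$ |
| $\beta\le\delta\le2\beta$ | $4\beta-2\delta$ |
| $\delta\ge2\beta$ | $0$ |

This exponent exceeds $\bar\beta$ exactly in the stated wedge. There $D^2\asymp C/s\asymp n^{4\beta-2\delta-\bar\beta}$ and $H\asymp n^{(3\beta-2\delta)_+}$, which give both formulas. Elsewhere $C/s=O(A^2)$. ∎

**Proof of (6).** For uniform $\gamma$, we have $\sqrt n\,\alpha\Rightarrow G$. By Skorokhod representation, we may assume almost sure convergence and condition on the sequence of spikes. Since $\sqrt n\ll\theta\ll n$, equation (22) gives $A\sim\theta^2\alpha^2$ and $C\sim\theta^4\alpha^2$. Also $s\sim n$ and $d_{\rm eff}\to\infty$. Hence $\sqrt{C/s}/A\to1/|G|$.

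The population case of Corollary 4.3(a), rescaled by $D/A$, gives the conditional limit $c\sigma_1(m_*+\sigma_1Z_1/|G|)$. Averaging over $G$ proves (6), because $Z_1/|G|$ is standard Cauchy. ∎
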